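\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath,booktabs}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\MM}{\operatorname{MM}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Oh}{\widehat O}
\newcommand{\eps}{\varepsilon}

\title{Truly Subcubic $k$-Dyck Edit Distance\\ via Rectangular Monotone Min-Plus Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-Dyck Edit Distance problem asks how many unit-cost edits make a string of $n$ parentheses well nested, provided that at most $k$ are needed. Using Rectangular Monotone Min-Plus Product, D\"urr and Fried et al.\ solved it in $\Ot(n+k^{4.5442})$ time. Recently di Gravina reached $O(n)+\Ot(k^3)$, which is conditionally optimal for combinatorial algorithms. In this paper we break the cubic bound. For every fixed $\eps>0$ we give a deterministic word RAM algorithm running in $O(n+k^{\frac{9+\omega}{4}+\eps})$ time, where the parenthesis types are polynomially bounded integers. With Uzna\'nski's recent bound on rectangular matrix multiplication, the running time becomes $O(n+k^{2.789})$. The main new step is a rule, applied during the dynamic program, that discards pairs of parentheses which no optimal solution uses. It leaves only $\Ot(k^2)$ expensive subproblems, and Monotone Min-Plus Products allow us to solve each of them in amortized time sublinear in $k$.
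\end{abstract}

\paragraph{Keywords.} Dyck Edit Distance; Monotone Min-Plus Product; Fine-Grained Complexity

\section{Introduction}

Let $S$ be a string of $n$ parentheses of several types. Its \textbf{Dyck Edit Distance} $\ed(S)$ counts the insertions, deletions and substitutions in a cheapest repair that makes $S$ well nested. The textbook dynamic program takes $O(n^3)$ time. Bringmann et al.~\cite{BGSV} reduced the problem to a structured Min-Plus Product, and the Monotone Min-Plus Product of Chi et al.~\cite{CDXZ} lowers the time to $\Ot(n^{\frac{3+\omega}{2}})$,\footnote{$\Ot$ omits polylogarithmic factors.} where $\omega$ is the matrix multiplication exponent.

A corrupted document usually has few errors. The \textbf{$k$-Dyck Edit Distance} problem therefore asks only for $\min\{\ed(S),k+1\}$. Backurs and Onak~\cite{BO} solved it in $O(n+k^{16})$ time. Fried et al.~\cite{FGKKPS} reduced it to Min-Plus Products of dimensions $k^2\times k\times k^2$, and it is one of the applications of D\"urr's Rectangular Monotone Min-Plus Product~\cite{Durr}. Such a product has $k^4$ entries, so no faster product can bring this approach below $k^4$. Recently di Gravina~\cite{dG} avoided the dense table and obtained $O(n)+\Ot(k^3)$ time without matrix multiplication. As observed there, the exponent $3$ is optimal for combinatorial algorithms under the combinatorial clique conjecture~\cite{ABV,Chang}. Thus matrix multiplication was known to beat the cubic bound in $n$, but not the cubic bound in $k$. We show that it beats both.

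\begin{table}[h!]
\centering
\caption{Running times for $k$-Dyck Edit Distance, up to a factor $k^\eps$ in the second term. The bounds $4.5$ and $2.789$ use the rectangular matrix multiplication of~\cite{Uzn}.}
\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Reference & Bound\\
\midrule
Backurs and Onak~\cite{BO} & $n+k^{16}$\\
Fried et al.~\cite{FGKKPS}, combinatorial & $n+k^5$\\
D\"urr~\cite{Durr}; Fried et al.~\cite{FGKKPS} & $n+k^{\frac52+\omega(1/2)}$ (exponent then $4.5442$, now $4.5$)\\
di Gravina~\cite{dG}, combinatorial & $n+k^3$\\
Theorem~\ref{thm:main} & $n+k^{\frac{9+\omega}{4}}$ or $n+k^{2.789}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Definitions}
We use a word RAM with $\Theta(\log n)$-bit words. Types are integers bounded by $n^{O(1)}$, and $1\le k\le n$. A \textbf{pair} of characters, read from left to right, costs $0$ if it is an opening and a closing character of the same type, costs $2$ if it is a closing and an opening character, and costs $1$ otherwise. A \textbf{matching} is a non-crossing set of disjoint pairs. Its cost is the cost of its pairs plus the number of unmatched characters. It is standard that $\ed(S)$ is the minimum cost of a matching~\cite{FGKKPS,dG}.

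The Min-Plus Product is $(A\star B)_{i,j}=\min_m\{A_{i,m}+B_{m,j}\}$. We write $\MM(n_1,n_2,n_3)$ for the cost of multiplying an $n_1\times n_2$ by an $n_2\times n_3$ matrix with a bilinear algorithm over $\mathbb Q$, including input and output. The exponent of $\MM(n,n^\beta,n)$ is $\omega(\beta)$, and $\omega=\omega(1)$. Recent preprints show that $\omega\le 9/4$~\cite{OAI} and, by~\cite[Corollary 1.2]{Uzn}, that\footnote{These exponents are the same over $\mathbb Q$ and $\mathbb C$. See~\cite[Section 2.2]{dG2} for the implementation on a word RAM.}
\begin{equation}\label{eq:uzn}
\omega(\beta)\le 1+\beta+\frac1{4\beta}\qquad\text{for }\beta\ge\tfrac12 .
\end{equation}

\paragraph{Results}
Our main result is compared with earlier bounds in Table~\ref{tab}.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, unit-cost $k$-Dyck Edit Distance with polynomially bounded integer types can be solved deterministically in time
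\[
O\Big(n+k^{\eps}\cdot\min\big\{k^{\frac{9+\omega}{4}},\ n\,k^{\frac{1+\omega}{2}}\big\}\Big).
\]
Using \eqref{eq:uzn}, it can also be solved in time $O(n+k^{10-2\sqrt{13}+\eps})$, and hence in time $O(n+k^{2.789})$.
\end{theorem}

The first bound is truly subcubic in $k$ as soon as $\omega<3$, so Strassen's algorithm already suffices. For $k=n$ the theorem recovers the exponent $\frac{3+\omega}{2}$. We do not reach $O(n+k^{\frac{3+\omega}{2}})$ for all $n$, and leave this open. The algebraic part of the algorithm is the following variant of~\cite[Theorem 1]{Durr}, which exploits a sparse left factor.

\begin{theorem}\label{thm:prod}
Let $A$ be an $n_1\times n_2$ matrix over $\{0,\dots,L\}\cup\{\infty\}$ with $Z$ finite entries. Let $B$ be an $n_2\times n_3$ matrix over $\{0,\dots,L\}$ with non-decreasing rows. Let $\rho\ge1$, and let all these parameters be at most $N^{O(1)}$. Then $A\star B$ can be computed deterministically in time $\Oh(\rho\cdot\MM(n_1,n_2,n_3)+ZL/\rho)$.
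\end{theorem}

Here $\Oh$ hides polylogarithmic factors and a factor $N^\eps$ for an arbitrarily small fixed $\eps>0$.

\paragraph{Related work}
Theorem~\ref{thm:prod} needs no new technique. It combines the method of~\cite{CDXZ,Durr} with the deterministic choice of modulus by Jin et al.~\cite{JPSX}, for which we use a potential as in~\cite{dG2}.

The proof of Theorem~\ref{thm:main} also uses several known ideas. Greedy cancellation is from~\cite{BO}. Splitting only near valleys, and running the Landau--Vishkin algorithm~\cite{LV} on long slopes, are from~\cite{FGKKPS}. The monotonicity of height-normalized distances on parity classes, and the grouping of split points by height, are from~\cite{dG}. Decompositions into string edit distance instances were used to approximate $\ed(S)$ in~\cite{KS,DGHKS}. We schedule products in the manner of Valiant's parser~\cite{Val}, and we combine a sampled table with a short scan as in Range Mode algorithms~\cite{VX}. The new ingredients are the forbidding rule (Definition~\ref{def:active}, Lemmas~\ref{lem:safe} and~\ref{lem:queries}) and the amortization along heavy paths (Lemmas~\ref{lem:seeds} and~\ref{lem:rounds}).

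\section{Sparse Rectangular Monotone Min-Plus Product}

In this section we prove Theorem~\ref{thm:prod}. As in~\cite{Durr}, matrices of polynomials of degree less than $p$ are multiplied in time $\Ot(p\cdot\MM)$, where $\MM=\MM(n_1,n_2,n_3)$.

\paragraph{Overview}
Scaling reduces the product to counting witnesses. We count them modulo an integer $p\approx\rho$ and subtract the false ones. The search for false witnesses is charged to the finite entries of $A$.

\subsection{Algorithm}

\paragraph{Scale}
Discard the rows of $A$ that have no finite entry. If all finite entries of $A$ and $B$ are zero, so is the product. Otherwise compute $C'=\lfloor A/2\rfloor\star\lfloor B/2\rfloor$ recursively. The rows of $C'$ are non-decreasing, and $A\star B-2C'$ has entries in $\{0,1,2\}$. It therefore suffices, for $T=2C'$ and for $T=2C'+1$, to count for every $(i,j)$ the indices $m$ with
\[
f(i,m,j):=A_{i,m}+B_{m,j}-T_{i,j}=0 .
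\]

\paragraph{Count modulo $p$}
Replace each finite entry $z$ by the monomial $y^{z\bmod p}$, replace $\infty$ by $0$, and multiply. For every $(i,j)$ and every residue, this gives the number of $m$ for which $f(i,m,j)$ has that residue.

\paragraph{Subtract false witnesses}
Let $2^h$ be the least power of two above $2L+1$. For a finite $A_{i,m}$ and $0\le\ell\le h$, a \emph{segment} of level $\ell$ is a maximal interval of columns $j$ on which $\lfloor B_{m,j}/2^\ell\rfloor$ and $\lfloor T_{i,j}/2^\ell\rfloor$ are constant. It splits into at most three segments of level $\ell-1$, which binary search finds. Its \emph{window} is the set of integers within $2^\ell$ of the value of $f$ at its first column. The window contains all values of $f$ on the segment. Let $\Psi(p)$ be the number of non-zero multiples of $p$ in the window, summed over all segments.

Start from the $Z$ segments of level $h$, and split a segment only if its window contains a non-zero multiple of $p$. In time $\Ot(Z+\Psi(p))$ this finds every segment of level $0$ on which the constant value of $f$ is a non-zero multiple of $p$. We subtract these intervals from the counts using prefix sums.

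\paragraph{Total running time}
Choose $p$ by Lemma~\ref{lem:mod}. Each of the $O(\log L)$ scaling steps then takes time $\Oh(\rho\MM+ZL/\rho)$, since $Z\le\MM$.

\subsection{Proof of correctness}

\begin{lemma}\label{lem:mod}
In time $\Oh(\rho\MM)$ one can find $p=\Oh(\rho)$ with $\Psi(p)=\Oh(ZL/\rho)$.
\end{lemma}
\begin{proof}
There are $O(ZL/2^\ell)$ segments of level $\ell$, so $\Psi(1)=\Ot(ZL)$. Start with $p=1$. While $p<\rho$, multiply $p$ by the prime $u\in[N^\eps,2N^\eps]$ minimizing $\Psi(pu)$. A non-zero multiple of $p$ of magnitude $O(L)$ is divisible by $pu$ for only $O(\log N)$ of the $\Omega(N^\eps/\log N)$ primes. So each round multiplies $\Psi$ by $\Ot(N^{-\eps})$. There are $O(1/\eps)$ rounds, which gives both bounds.

To compare values of $\Psi$ we may count the multiple $0$ as well, since this adds a term independent of the modulus. The resulting count is determined by the number of segments of each level whose first value of $f$ has each residue. Fix a level. If $j$ is the first column or the rounded $T$ changes at $(i,j)$, every finite $A_{i,m}$ starts a segment at $j$, and the polynomial product gives these numbers. For the other $(i,j)$, use the product that keeps only those entries $B_{m,j}$ at which the rounded $B$ changes. The total time is $\Ot(N^{2\eps}\rho\MM)$.
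\end{proof}

\section{Application to $k$-Dyck Edit Distance}

\paragraph{Overview}
We cut $S$ into $\Ot(k)$ runs of opening or of closing characters. The distances of the relevant substrings that begin or end next to a cut can be described by $\Ot(k^2)$ numbers. Computing one of them requires a minimum over $\Ot(k)$ split points, and Theorem~\ref{thm:prod} lets us answer such a \emph{split query} in sublinear time.

The difficulty lies in substrings with both ends far from all cuts, of which there are too many to query. We distinguish two cases using a heavy path decomposition of the nesting forest. If the two ends lie on different paths, we use a simple property of optimal solutions: when both ends of a matched pair move up the forest by the same number of levels, the enclosed distance cannot decrease. A consequence of this property can be tested on values that are already known. We forbid the pairs that fail the test, and $\Ot(k^2)$ queries suffice for the rest. If the two ends lie on the same path, we propagate Landau--Vishkin waves, whose cost telescopes along the path.

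\subsection{Decomposition}

Characters are numbered from $0$, and \emph{position} $i\in[0,n]$ is the gap before character $i$. The \textbf{height} $H(i)$ is the number of opening minus the number of closing characters in $S[0..i)$. A \emph{peak} is a position between an opening and a closing character, a \emph{valley} is a position between a closing and an opening one, and both are \emph{turns}. A string is \textbf{height-balanced} if it is well nested when types are ignored. The \emph{mirror image} of a statement or procedure is obtained by reversing $S$ and exchanging opening and closing characters.

\paragraph{Heavy paths}
Repeatedly cancel adjacent pairs of cost $0$, using a stack. This preserves the distance by Lemma~\ref{lem:remove}(a,c). From now on $S$ is the result, which we may assume is not empty. Next, pair the characters with a stack while ignoring types. These pairs are the nodes of a forest whose leaves correspond to the peaks. The remaining characters are \emph{loose}. We return $k+1$ if there are more than $2k$ peaks or more than $2k$ loose characters.

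Partition the forest into \textbf{paths} by continuing from each node to a child with the most leaves. For a path $P$, let $T_P=S[l_P..r_P)$ be the substring spanned by its top node. It consists of the characters of $P$ and of substrings $T_Q$, the \emph{subtrees attached to} $P$. The \emph{light depth} of $P$ is the number of other paths $Q$ such that $T_Q$ contains $T_P$. It is less than $\Lambda=1+\lfloor\log_2 2k\rfloor$, and the substrings $T_P$ of equal light depth are disjoint.

Let $e_P$ be the string edit distance between the types of the opening and of the closing characters of $P$, both read from the bottom up. The types differ at the leaf, so $e_P\ge1$. After $O(n)$ preprocessing for constant-time longest common extension queries~\cite{FFM}, we compute $e_P$ in $O(e_P^2)$ time~\cite{LV}. We stop and return $k+1$ as soon as $\sum_Pe_P>8k\Lambda$. These rejections are justified in Lemma~\ref{lem:weights}. Define
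\[
w_P=\sum_{Q\text{ inside }T_P}e_Q\quad(\text{including }Q=P),\qquad t_P=16w_P .
\]
Then $\sum_Pw_P\le8k\Lambda^2$. Order the paths by their \textbf{weight} $w_P$, breaking ties arbitrarily, and denote the order by $\prec$. If $Q\ne P$ is inside $T_P$, then $Q\prec P$.

\paragraph{Pieces and blocks}
The loose characters, and the characters of the top $t_P$ nodes of each path $P$, are \textbf{shallow}. All others are \textbf{deep}. Cut $S$ at every turn, at both ends of every $T_P$, and on both sides of every shallow character. Let $0=c_0<c_1<\cdots$ be the cuts, including both ends of $S$. \textbf{Piece} $p$ is $S[c_{p-1}..c_p)$, and its range of positions is $R_p=[c_{p-1},c_p]$. A piece is \emph{rising} (all opening) or \emph{falling} (all closing). It is either one shallow character or a run of deep characters of one path. We write $\pi(a)$ for the piece containing character $a$.

Let $N$ be $k$ plus the number of pieces, so $N=O(k\Lambda^2)$, and let $K=100N$. A \textbf{port} is a position within distance $1$ of a cut. Each $R_p$ contains at most four ports. A \textbf{cell} is a pair of positions $(i,j)$ with $i\le j$, where $i$ is its \emph{row} and $j$ its \emph{column}. Moving \emph{outward} means decreasing $i$ or increasing $j$. For $p\le q$, \textbf{block} $(p,q)$ consists of the cells in $R_p\times R_q$, and its \emph{span} is $q-p$.

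\paragraph{Forbidden pairs}
We will forbid certain pairs of an opening and a later closing character on different paths. A forbidden pair costs $1$ whatever its types. Let $\ed'\ge\ed$ be the resulting distance on subsequences of $S$, and put $D(i,j)=\ed'(S[i..j))$. Note that $2D(i,j)\ge|H(i)-H(j)|$. A cell is \textbf{good} if
\[
2D(i,j)+|H(i)-H(j)|\le K .
\]
Let $\tau(i)$ be four times the number of turns before $i$, plus two if $i$ is itself a turn. Define
\[
\Phi(i,j)=2D(i,j)-H(i)-H(j)+\tau(j)-\tau(i).
\]

\begin{definition}\label{def:active}
Let $b\ge r_P$ be a deep closing character on a path $Q\succ P$. Let $b'$ be the closing character $t_P$ nodes above it on $Q$, which exists because $t_P\le t_Q$. Then $b$ is \textbf{active} for $P$ if
\begin{enumerate}[(i)]
\item $\pi(b')-\pi(b)\ge t_P$, or
\item the cells $(r_P,b)$ and $(r_P,b')$ are good and $\Phi(r_P,b')-\Phi(r_P,b)\ge t_P$.
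\end{enumerate}
If $b$ is not active for $P$, we \textbf{forbid} $(a,b)$ for every deep opening character $a$ of $P$. We also apply the mirror image of this rule. No other pair is forbidden.
\end{definition}

The definition is an induction on $\pi(b)-\pi(a)$. Indeed, the $t_P$ shallow closing characters of $P$ lie between $a$ and $r_P$, so $\pi(r_P)>\pi(a)+t_P$. Condition (ii) matters only if (i) fails, and then
\begin{equation}\label{eq:span}
\pi(b')-\pi(r_P)<\pi(b)-\pi(a).
\end{equation}
Thus both cells in (ii) belong to blocks of smaller span than $(\pi(a),\pi(b))$.

\subsection{Algorithm}

The algorithm has parameters $\rho\ge1$ and $g=N^x$, where $0\le x\le1/2$. Put $\lambda=\lceil N/g\rceil$. The lemmas it relies on are proved in Sections~\ref{sec:corr} and~\ref{sec:time}.

\paragraph{Estimates and profiles}
An \textbf{estimate} of a cell is an upper bound on $D(i,j)$, possibly $\infty$, that is exact if the cell is good. An estimate tells us whether the cell is good.

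By Lemma~\ref{lem:phi}, $\Phi(\cdot,j)$ is non-increasing on each parity class. The \textbf{profile} of column $j$ on piece $p$ is defined from the good cells $(i,j)$ with $i\in R_p$. For each parity of $i$ and each value of $\Phi$ on these cells, it stores the value and the smallest $i$ attaining it. To \emph{look up} $(i,j)$, take the largest stored $i'\le i$ of the same parity. Then $\Phi(i',j)\ge\Phi(i,j)$, with equality if $(i,j)$ is good, so we obtain an estimate ($\infty$ if there is no such $i'$). Row profiles are the mirror image. By Lemma~\ref{lem:phi}(a,b), all profiles of one row or column have total size $O(N)$.

A profile of size $z$ can be built from $\Ot(1+z)$ estimates. Divide $R_p$ by parity and by the sign of $H(i)-H(j)$. On each part $2D(i,j)+|H(i)-H(j)|$ is monotone, by Lemma~\ref{lem:remove}(a). So binary search finds first the good cells and then the changes of $\Phi$.

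We process the blocks \emph{in order of increasing span}. For block $(p,q)$ we compute the profiles of its port columns on $p$ and of its port rows on $q$. If $p=q$, we use $D(i,j)=\lceil(j-i)/2\rceil$. At the end we look up the cell of the whole string and return the minimum of its estimate and $k+1$.

\paragraph{The recurrence}
Let $(i,j)$ be a cell of a block with $p<q$. A \emph{bridge} is a pair $(a,b)$ with $i\le a<c_p$ and $c_{q-1}\le b<j$. Let $\chi=2$ if $p$ is falling and $q$ is rising, and $\chi=1$ otherwise. Put
\[
\sigma(i,j)=\min\{D(i,m)+D(m,j): m\in[c_p,c_{q-1}]\text{ is a port}\}.
\]
Lemma~\ref{lem:rec} shows that $D(i,j)$ is the minimum of the following terms:
\begin{enumerate}[(R1)]
\item $\sigma(i,j)$;
\item $\chi+\sigma(i+1,j-1)$, if $i<c_p$ and $j>c_{q-1}$;
\item $D(a+1,b)+\lceil(a-i+j-b-1)/2\rceil$, for each bridge $(a,b)$ of cost $0$.
\end{enumerate}

\paragraph{Dense positions}
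Fix a path $P$ and give every piece of $T_P$ a \textbf{base}. For a piece in an attached subtree $T_Q$, the base is $H(l_Q)$. For a piece of $P$ itself, it is the larger height of its two ends. A position $i$ in the range of a piece of $P$ is \textbf{dense} for $P$ if more than $\lambda$ pieces of $T_P$ have their base within $2K$ of $H(i)$.

The ranges of the pieces of $P$ contain at most four positions of each height, and each piece lies in at most $\Lambda$ substrings $T_P$. Hence there are $O(KN\Lambda/\lambda)=\Ot(gN)$ dense positions, counted over all paths. A sweep over the sorted bases lists them.

\paragraph{Split queries}
A \textbf{split query} for a cell of the current block returns a number $\hat\sigma(i,j)\ge D(i,j)$ such that $\hat\sigma(i,j)\le D(i,m)+D(m,j)$ for every port $m\in[c_p,c_{q-1}]$ with $(i,m)$ and $(m,j)$ good. We answer it in time $\Ot(\lambda)$, and in time $\Ot(1)$ if $i$ and $j$ are both dense.

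The $O(1)$ ports in $R_{p+1}\cup R_{q-1}$ are handled by lookups. For the others, and for every power of two $s$, group the pieces into dyadic intervals of length $s$, numbered consecutively. A triple $(I,X,J)$ of these intervals is \emph{admissible} if $\min\{X-I,J-X\}\in\{2,3\}$. Each piece in $[p+2,q-2]$ lies in $X$ for some admissible triple with $p\in I$ and $q\in J$: take the largest $s$ for which both gaps are at least $2$. A query consults the $O(\log N)$ admissible triples with $p\in I$ and $q\in J$. All blocks in $I\times X$ and $X\times J$ have smaller span than all blocks in $I\times J$. So the structure of a triple can be built when it is first consulted.

Fix an admissible triple and the parities of $i$ and $j$. Divide the ports in the ranges of $X$ into \emph{classes} by $\eta=\lfloor H(m)/K\rfloor$. A query needs only the classes with $H(i),H(j)\in[(\eta-1)K,(\eta+2)K)$, of which there are at most three. For a port $m$ of class $\eta$, form two lists from the profile entries of the chosen parities:
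\begin{itemize}
\item $A_m$ contains the rows $i'$ stored for column $m$ on $I$, with values $\Phi(i',m)+2H(m)\in[0,2K]$;
\item $B_m$ contains the columns $j'$ stored for row $m$ on $J$, with values $\Phi(m,j')+2(\eta+1)K\in[0,4K]$.
\end{itemize}
We have
\[
\Phi(i,m)+2H(m)+\Phi(m,j)=2\big(D(i,m)+D(m,j)\big)-H(i)-H(j)+\tau(j)-\tau(i).
\]
By monotonicity of $\Phi$, it suffices to find the least sum of the values of some $i'\le i$ in $A_m$ and some $j'\ge j$ in $B_m$, over all $m$ in the class.

\emph{Sample} every $\lambda$-th row in the sorted multiset $\bigcup_mA_m$. Also sample every dense position in the ranges of $I$ with height in $[(\eta-1)K,(\eta+2)K)$. Sample columns in the same way, and tabulate the answer for all sampled rows and columns. For a query, read the table at the nearest sampled row $i^-\le i$ and the nearest sampled column $j^+\ge j$, if they exist. This misses fewer than $\lambda$ list entries on each side, and none on a side where the query position is sampled. For each missed entry, find its best partner by binary search in the prefix or suffix minima of the opposite list of the same port.

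To compute the table, let $i_1<i_2<\cdots$ and $j_1<j_2<\cdots$ be the samples, and put $i_0=-1$. Let $A_{u,m}$ be the least value in $A_m$ with $i_{u-1}<i'\le i_u$, or $\infty$ if there is none. Let $B_{m,v}$ be the least value in $B_m$ with $j'\ge j_v$, or $7K$ if there is none. The rows of $B$ are non-decreasing. Apply Theorem~\ref{thm:prod}, replace results above $6K$ by $\infty$, and take prefix minima over $u$. We do this if $J-X\le3$. Otherwise $X-I\le3$ and we use the mirror image, in which the lists $B_m$ form the sparse factor.

\paragraph{Cross blocks}
A block with $p<q$ is a \textbf{path block} of $P$ if $p$ is a rising and $q$ a falling piece of $P$. Every other block with $p<q$ is a \textbf{cross block}.

For a cross block we list characters of $q$ as follows. Unless $p$ is rising and $q$ is falling, the list is empty. Otherwise, if $q$ is shallow, we list its only character. If both pieces are deep and lie on paths $P\prec Q$ respectively, we list the characters of $q$ that are active for $P$. The remaining cases are mirror images of these two. Thus the bridges of cost $0$ are exactly those between a listed character and an opening character of the same type.

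We maintain a set of \emph{anchors} $(a,b,d)$ with $d\ge D(a,b+1)$, initially empty. Let $E(i,j)$ be the minimum of (R1) and (R2), evaluated with $\hat\sigma$, and of
\begin{equation}\label{eq:anchor}
d+\lceil(|a-i|+j-b-1)/2\rceil\qquad\text{over the anchors with }b<j .
\end{equation}
To evaluate \eqref{eq:anchor} we minimize $2d-b\pm a$ over two quadrants, which takes polylogarithmic time with range trees under insertions.

Process the listed characters $b$ from left to right. Build the profile of column $b$ on $p$ from $E$. For each stored row $i_0$, find by binary search the first character $a$ of $p$ that has the type of $b$ and satisfies $a+1\ge i_0$ and $a+1\equiv i_0\pmod2$. If it exists, add the anchor $(a,b,d)$, where $d$ is the lookup of $(a+1,b)$. When the list is exhausted, build the profiles of the port rows and columns from $E$. By Lemma~\ref{lem:sweep}, $E$ is an estimate whenever it is used.

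\paragraph{Seeds of path blocks}
In a path block of $P$, the cells with a fixed $\delta=H(j)-H(i)$ form a \emph{diagonal}. We consider only the \emph{band} $|\delta|\le K$. A cell on diagonal $\delta$ is good exactly if $D(i,j)\le\kappa_\delta:=\lfloor(K-|\delta|)/2\rfloor$. A band cell is \emph{dense} if $i$ and $j$ are both dense for $P$. Every other band cell satisfies:
\begin{equation}\label{eq:sparse}
\text{at most $\lambda$ pieces of $T_P$ have their base within $K$ of $H(i)$ or of $H(j)$.}
\end{equation}

A \textbf{seed} is a cell together with an upper bound on its distance. Every dense cell is a seed with bound $\hat\sigma(i,j)$. For the other seeds, let $\zeta$ be the peak at the bottom of $P$, let $p$ be a rising piece of $P$, and let $m\in[c_p,\zeta]$ be a port. A row $i\in R_p$ is \textbf{critical} for $(p,m)$ if
\begin{itemize}
\item $(i,m)$ is good, and at most $\lambda$ pieces of $T_P$ have their base within $K$ of $H(i)$; and
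\item $i\ge c_p-1$ or $D(i,m)\le D(i+2,m)$.
\end{itemize}
Lookups decide this: if $(i,m)$ is good and the last condition fails, then $D(i,m)=D(i+2,m)+1$ and $(i+2,m)$ is good too. For a critical row $i$, every band cell $(i,j)$ of every path block $(p,q)$ is a seed. Its bound is $D(i,m)$ plus the lookup of $(m,j)$.

We generate these triples $(i,m,j)$ when we reach the first path block of $p$, at which time all the cells $(i,m)$ can be looked up. Each triple is filed under its block and evaluated there. The mirror image gives further seeds for the ports $m\ge\zeta$.

\paragraph{Waves in path blocks}
A \emph{move} of cost $1$ leads from $(i,j)$ to $(i-u,j+v)$, where $u,v\ge0$ and $u+v\in\{1,2\}$. A move of cost $0$ leads to $(i-1,j+1)$ if $S[i-1]$ and $S[j]$ have the same type.

For each port row $i_0$ of the block, we run the following procedure on the rectangle $[i_0,c_p]\times R_q$. Each diagonal keeps a \emph{front}, the outermost cell reached so far. In round $e=0,1,\dots$ we \emph{propose} the seeds in the rectangle with bound $e$, and the targets of the moves of cost $1$ from the fronts of round $e-1$. A target outside the rectangle is replaced by the outer end of its diagonal in the rectangle, or dropped if there is none. Each diagonal with $e\le\kappa_\delta$ takes the outermost cell among its front and its proposals. It then follows moves of cost $0$ as far as possible within the rectangle, using one extension query.

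The estimate for the outer end of a diagonal is the first round in which the front reaches it, or $\infty$ if this never happens (Lemma~\ref{lem:wave}). Every cell of row $i_0$ is an outer end, so we obtain the profile of that row. Port columns are the mirror image.

A diagonal is \emph{live} from its first accepted proposal until its front reaches the outer end or round $\kappa_\delta$ is over. Only diagonals that were live in round $e-1$ need to propose in round $e$, since the others would repeat old proposals. Empty rounds are skipped. So we spend $\Ot(1)$ time per seed, per band diagonal, and per live diagonal in each round.

\paragraph{Total running time}
By Lemmas~\ref{lem:sweep} and~\ref{lem:wave} and induction on the span, all profiles are correct. The final estimate is at least $\ed'(S)\ge\ed(S)$. If $\ed(S)\le k$, Lemma~\ref{lem:safe} gives $\ed'(S)=\ed(S)$, so the final cell is good and the estimate is exact. Hence the output is correct.

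Put $\theta(x)=(1+x)\,\omega(\frac1{1+x})$. Cutting into square products shows $\theta(x)\le2x+\omega$. By Lemmas~\ref{lem:queries}--\ref{lem:rounds}, the running time is
\begin{equation}\label{eq:total}
O(n)+\Oh\big(\rho N^{\theta(x)}+N^3/\rho+\lambda N^2+gN^2\big).
\end{equation}
For $\rho=g$ the exponent is $\max\{x+\theta(x),\,3-x\}$. The choice $x=\frac{3-\omega}{4}$ bounds it by $\frac{9+\omega}{4}$. With \eqref{eq:uzn} we have $\theta(x)\le2+x+(1+x)^2/4$, and the choice $x=2\sqrt{13}-7$ bounds it by $10-2\sqrt{13}<2.789$. Factors polylogarithmic in $n$ are absorbed by $k^\eps$ if $n\le k^4$, and by the term $O(n)$ otherwise.

It remains to prove the bound $nk^{\frac{1+\omega}{2}+\eps}$, where $n\ge k$ is the original length. It follows from the first bound if $n\ge k^{\frac{7-\omega}{4}}$. Otherwise let $g=\max\{1,n/N\}$ and declare all positions dense. Every split query then takes $\Ot(1)$ time, no critical rows or columns are needed, and the term $\lambda N^2$ disappears from \eqref{eq:total}. With $\rho=N^{\frac{3-\omega}{2}}/g\ge1$ the time is $\Oh(gN^{\frac{3+\omega}{2}})=\Oh(nk^{\frac{1+\omega}{2}})$. This proves Theorem~\ref{thm:main}.

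\subsection{Proof of correctness}\label{sec:corr}

The first lemma extends familiar exchange arguments~\cite{BO,FGKKPS,dG}. It holds for every set of forbidden pairs, and in particular for $\ed$.

\begin{lemma}\label{lem:remove}
Let $UWV$ be a subsequence of $S$.
\begin{enumerate}[(a)]
\item $\ed'(UWV)\le\ed'(UV)+\ed'(W)$. If $W$ is one character, two opening characters or two closing characters, then $|\ed'(UWV)-\ed'(UV)|\le1$.
\item Appending two opening characters, or prepending two closing ones, increases $\ed'$ by exactly $1$.
\item If $W$ is height-balanced, then $\ed'(UV)\le\ed'(UWV)$.
\item Let $(i,j)$ and $(i',j')$ lie in a block with $p$ rising and $q$ falling. If $i\le i'$ or $j\ge j'$, then
\[D(i,j)\le D(i',j')+\lceil(|i-i'|+|j-j'|)/2\rceil .\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality follows by combining two matchings. Removing one character unmatches at most one other. Now remove two adjacent characters $y,y'$ from an optimal matching. Unless both are matched to other characters, the cost does not increase. If both are, we pair their two partners with each other. The matching remains non-crossing because $y$ and $y'$ are adjacent.

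For (a), the new pair costs at most $2$, which suffices unless both old pairs cost $0$. In that case the partners are both closing or both opening, and the new pair costs $1$.

For (b), let $y,y'$ be opening and last. Every pair containing one of them costs at least $1$, so we save at least $1$ unless both have other partners. If they do, let $z$ be the leftmost partner. The new pair costs no more than the old pair of $z$, and the other old pair is saved. The second claim is the mirror image.

For (c), by induction we may assume that $W=yy'$ with $y$ opening and $y'$ closing. If the partners lie on different sides, then $y$ is matched to the left and $y'$ to the right, at total cost at least $2$. If both lie to the right, the pair of $y'$ costs at least $1$. Either the pair of $y$ also costs at least $1$, or the rightmost partner is closing and the new pair costs at most $1$. The last case is the mirror image.

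For (d), move both ends in steps of two, using (a). A single remaining step is also covered by (a). Suppose that one step remains on each side. By assumption, at least one of the two adds a character. If both do, pair the new characters at cost at most $1$. Otherwise the new character takes over the partner of the removed one, if there is one. This creates no crossing, and the new pair costs at most $1$.
\end{proof}

\begin{lemma}\label{lem:weights}
If $\ed(S)\le k$, the decomposition does not reject. If it does not reject, then every $T_P$ has at most $w_P$ peaks and at least $w_P$ pieces, $D(l_P,r_P)\le w_P$, and $P$ itself has $O(w_P)$ pieces.
\end{lemma}
\begin{proof}
Let $\ed(S)\le k$ and fix an optimal matching. Call a character \emph{bad} if it is not in a pair of cost $0$. There are at most $2k$ bad characters. One of the two characters at each peak is bad, since otherwise their pairs would cross. The loose characters contain no pair of cost $0$, so Lemma~\ref{lem:remove}(c) bounds their number by $2k$.

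Suppose that $T_P$ has $z$ bad characters. Pairs of cost $0$ join some $u$ of its closing characters to the left of $T_P$, and some $v$ of its opening characters to the right. The former precede the latter. The prefix of $T_P$ ending at the last of the $u$ characters has non-negative height change, and no pair leaves it to the right. So it contains at least $u$ bad characters. Likewise a disjoint suffix contains at least $v$. Therefore $\ed(T_P)\le z+u+v\le2z$. By Lemma~\ref{lem:remove}(c), the characters of $P$ alone have a matching of cost at most $2z$. Its pairs of cost $0$ align the two type strings and omit at most $4z$ characters, so $e_P\le4z$. Summing over each light depth gives $\sum_Pe_P\le8k\Lambda$.

For the second claim, each path $Q$ inside $T_P$ contributes one peak, and $1\le e_Q$. It has at least $e_Q$ nodes, and hence at least $e_Q$ shallow ones. No pair within a path is forbidden, so the alignments of these paths combine to a matching of $T_P$ of cost at most $w_P$. Finally, the deep characters on one side of $P$ are separated only by attached subtrees, of which there are fewer than $w_P$.
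\end{proof}

\begin{lemma}\label{lem:phi}
The following statements and their mirror images hold.
\begin{enumerate}[(a)]
\item Moving $i$ outward by an even amount does not decrease $\Phi(i,j)$. Moving it outward by any amount decreases $\Phi(i,j)$ by at most $3$.
\item If $(i,j)$ is good, then $0\le\Phi(i,j)+2H(j)\le2K$.
\item If $l_P\le i\le r_P\le j$, then $-3\le\Phi(i,j)-\Phi(r_P,j)\le10w_P+3$.
\item If $l_P\le j\le r_P$, then $2D(l_P,j)\le H(j)-H(l_P)+10w_P+3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Prepend two characters and apply Lemma~\ref{lem:remove}(a,b). If both are opening, $2D$ drops by at most $2$ and $-H(i)$ grows by $2$. If both are closing, $2D$ grows by $2$ and $-H(i)$ drops by $2$. Otherwise $H(i)$ is unchanged, $2D$ drops by at most $4$, and the turn between the characters adds $4$. A single character changes $2D$ by at most $2$ and $H(i)$ by $1$. This proves (a).

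Part (b) follows from $0\le\tau(j)-\tau(i)\le4N$. By Lemma~\ref{lem:weights}, $2D(l_P,r_P)+\tau(r_P)-\tau(l_P)\le10w_P$. Together with (a), this gives
\[\Phi(r_P,j)-3\le\Phi(i,j)\le\Phi(l_P,j)+3\le\Phi(r_P,j)+10w_P+3,\]
which is (c). For (d), use $\Phi(l_P,j)\le\Phi(l_P,r_P)+3\le10w_P-2H(l_P)+3$.
\end{proof}

The next lemma justifies the forbidding rule.

\begin{lemma}\label{lem:safe}
If $\ed(S)\le k$, then $\ed'(S)=\ed(S)$.
\end{lemma}
\begin{proof}
Fix a matching that is optimal for the original costs. Suppose that one of its pairs of cost $0$ is forbidden, and choose such a pair $(a,b)$ with $b-a$ minimal. Up to mirroring, $a$ lies on $P$, $b$ lies on $Q\succ P$, and $b$ is not active for $P$. By minimality,
\[D(a+1,b)=\ed(S[a+1..b))\le k .\]
Put $t=t_P$. Let $a'$ be the opening character $t$ nodes above $a$ on $P$, and let $b'$ be as in Definition~\ref{def:active}.

Let $O$ be $S$ with $S[a+1..b)$ removed, and let $O'$ be $S$ with $S[a'+1..b')$ removed. The string $O'$ arises from $O$ by deleting the factor $S[a'+1..a+1)\,S[b..b')$, which is height-balanced. So $\ed(O')\le\ed(O)$ by Lemma~\ref{lem:remove}(c). Since $(a,b)$ belongs to an optimal matching,
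\[
\ed(S[a+1..b))+\ed(O)=\ed(S)\le\ed(S[a'+1..b'))+\ed(O').
\]
Hence $D(a'+1,b')\ge D(a+1,b)$. Both heights have dropped by $t$, so $\Phi(a'+1,b')\ge\Phi(a+1,b)+2t$. Applying Lemma~\ref{lem:phi}(c) to both cells gives
\[
\Phi(r_P,b')-\Phi(r_P,b)\ge2t-10w_P-6\ge t .
\]

It remains to check that these two cells are good. The string $S[a+1..r_P)$ consists of height-balanced factors and $h=H(a+1)-H(r_P)$ closing characters. These characters are loose in $S[a+1..b)$, so $h\le2k$. Lemma~\ref{lem:remove}(a,c) gives $D(r_P,b)\le3k$, and $|H(r_P)-H(b)|\le4k$. The string $S[b..b')$ consists of $t$ closing characters and of subtrees attached to $Q$. As (i) fails, these subtrees have fewer than $t$ pieces in total, so $D(b,b')\le2t$ by Lemma~\ref{lem:weights}. For both cells, twice the distance plus the height difference is thus at most $10k+5t\le90N$. So (ii) holds and $b$ is active, a contradiction.
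\end{proof}

\begin{lemma}\label{lem:rec}
$D(i,j)$ is the minimum of (R1)--(R3). If $(i,j)$ is good, so are the cells whose distances are added in any term attaining the minimum.
\end{lemma}
\begin{proof}
Each term is an upper bound on $D(i,j)$. We first show that a matching without bridges costs at least $\sigma(i,j)$. Let $m$ be the larger of $c_p$ and the position after the last partner of a character of $p$. Then $m\in[c_p,c_{q-1}]$ and no pair straddles $m$, so the cost is at least $D(i,m)+D(m,j)$. If $m$ is not a port, move it two steps to the left in a rising piece, or two steps to the right in a falling piece. By Lemma~\ref{lem:remove}(a,b), the sum does not increase. Repeat until $m$ is a port.

Now take an optimal matching. Suppose it has a bridge of cost $0$, and let $(a,b)$ be the outermost one. The characters outside it cost at least $1/2$ each, which gives (R3).

Suppose it has bridges, but none of cost $0$. If $\chi=2$, unmatch them without changing the cost. If $\chi=1$, let $(a,b)$ be the innermost bridge. The $u=a+1-i$ and $v=j-b$ characters outside $S[a+1..b)$ cost at least $\lceil(u+v)/2\rceil$ in total. If $u$ and $v$ are not both odd, pairing neighbors within $p$ and within $q$ attains this cost without bridges. If both are odd, the same works after pairing $i$ with $j-1$, which gives (R2).

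Finally, a term attaining the minimum writes $D(i,j)$ as a sum of distances of cells plus some $z\ge0$, where the characters outside these cells have total height change at most $2z$ in absolute value. The triangle inequality for the heights shows that these cells are good.
\end{proof}

\begin{lemma}\label{lem:sweep}
In a cross block, $E(i,j)$ is an estimate once all listed characters $b<j$ have been processed.
\end{lemma}
\begin{proof}
Every anchor satisfies $d\ge D(a+1,b)\ge D(a,b+1)$. So $E\ge D$ by Lemma~\ref{lem:remove}(d). Let $(i,j)$ be good, and use induction on $j$. If (R1) or (R2) attains the minimum, then $E(i,j)=D(i,j)$ by Lemma~\ref{lem:rec} and the guarantee on $\hat\sigma$.

Otherwise (R3) attains it for some bridge $(a,b)$. Then $b$ is listed, $(a+1,b)$ is good, and the profile of column $b$ is correct by induction. Let $i_0$ be the row stored for the value and parity of $(a+1,b)$. It produces an anchor $(a^*,b,d)$ with $i_0\le a^*+1\le a+1$ and $a-a^*$ even. The lookup of $(a^*+1,b)$ uses the value $\Phi(a+1,b)$, so $d\le D(a+1,b)-(a-a^*)/2$. Since $|a^*-i|\le(a-a^*)+(a-i)$, the term \eqref{eq:anchor} of this anchor is at most (R3).
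\end{proof}

\begin{lemma}\label{lem:wave}
The waves compute an estimate for the outer end of every diagonal of the rectangle.
\end{lemma}
\begin{proof}
We claim that a cell proposed in round $e$, or reached from such a cell by moves of cost $0$, has distance at most $e$. This is clear for seeds and ordinary moves. A move from $(i,j)$ that is pulled back into the rectangle ends at $(i-u+z,j+v-z)$ with $1\le z\le\max\{u,v\}$. As $|u-z|+|v-z|\le2$, Lemma~\ref{lem:remove}(d) shows that it increases $D$ by at most $1$. So the returned values are upper bounds.

Call a move \emph{tight} if $D$ increases by exactly its cost. A tight move into a good cell starts at a good cell. We show that each good cell $(i,j)$ is a seed with bound $D(i,j)$ or the target of a tight move. If (R2) or (R3) attains the minimum, the term describes a sequence of moves, and its last move is tight. Otherwise $D(i,j)=D(i,m)+D(m,j)$ for a port $m$, with both cells good. If $(i,j)$ is dense, its seed is exact. If not, then \eqref{eq:sparse} holds, and up to mirroring $m\le\zeta$. If $i$ is critical for $(p,m)$, the corresponding seed is exact. Otherwise $i+2\le c_p$ and
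\[D(i,j)=1+D(i+2,m)+D(m,j)\ge1+D(i+2,j),\]
so the move from $(i+2,j)$ is tight.

By induction on $j-i$, the front after round $D(i,j)$ is at or beyond each good cell $(i,j)$. For an exact seed this is immediate. For a tight move of cost $1$, the same move from a front at or beyond its source leads at least as far. For a tight move of cost $0$, the front cannot stop at its source. So the value returned for a good outer end is exact.
\end{proof}

\subsection{Proof of the running time}\label{sec:time}

\begin{lemma}\label{lem:queries}
All cross blocks together take $\Ot(N^2)$ split queries and $\Ot(N^2)$ additional time.
\end{lemma}
\begin{proof}
There are $O(N^2)$ profiles of port rows and columns, and their total size is $O(N^2)$. This includes the columns of listed shallow characters.

We next show that only $O(N\Lambda)$ characters are active for a given path $P$. Put $t=t_P$. Fix the light depth of the path of $b$, and the depth of $b$ on that path modulo $t$. The corresponding intervals $[b,b')$ are pairwise disjoint. At most $N/t$ of them satisfy (i). On each interval satisfying (ii), $\Phi(r_P,\cdot)$ grows by at least $t$. Between two such intervals it drops by at most $3$, and its values on good cells lie in a range of length $2K$ (Lemma~\ref{lem:phi}). So at most $2K/(t-3)$ intervals satisfy (ii). Summing over the $t\Lambda$ choices proves the claim.

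For one active $b$, the profiles of column $b$ on the $O(w_P)$ rising pieces of $P$ have total size $O(w_P)$, by Lemma~\ref{lem:phi}(a,c). So the profiles of active columns, their entries and their anchors number $O(N\Lambda\sum_Pw_P)=\Ot(N^2)$.

Finally, we list the active characters of $q$ once for each $P$, when they are first needed. By \eqref{eq:span}, a character can then be tested with lookups. We test the last $t$ characters of $q$. Any other $b$ has $b'=b+t$ in $q$, so it can be active only through (ii). Since $t$ is even, the profile of row $r_P$ on $q$ then stores a column in $[b,b+t)$. It thus suffices to test $t$ more characters per stored column. This makes $O(t_PN)$ tests for $P$, and $\Ot(N^2)$ in total.
\end{proof}

\begin{lemma}\label{lem:tables}
All structures for split queries are built in time $\Oh(\rho N^{\theta(x)}+N^3/\rho)$.
\end{lemma}
\begin{proof}
Fix $s$ and the two parities. The lists and samples of a class depend only on $(I,X)$ or only on $(X,J)$, and we prepare them once per pair. The lists have total size $O(N^2)$, so this takes $\Ot(gN^2)$ time including the dense positions. A pair supplies the sparse factor of at most two admissible triples. Hence the sparse factors have $O(N^2)$ finite entries in total. As $L=7K$, the terms $ZL/\rho$ of Theorem~\ref{thm:prod} sum to $O(N^3/\rho)$.

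Consider a class with $z$ ports, $f$ dense sampled rows and $f'$ dense sampled columns. Its lists have size $O(zN)$, so its product has dimensions $O(f+gz)\times z\times O(f'+gz)$. Since $z=O(N)$, we have $gz=\Omega(z^{1+x})$. Cutting the product into products of dimensions $z^{1+x}\times z\times z^{1+x}$ bounds its term $\MM$ by
\[\Oh\big((f+gz)(f'+gz)\,N^{\theta(x)-2-2x}\big).\]
Let $f_I$ be the number of dense positions in the ranges of $I$. Each of them is sampled in at most three classes as a dense position. So over the classes of one triple, the factors $(f+gz)(f'+gz)$ sum to $O((f_I+gs)(f_J+gs))$. Each $(I,J)$ occurs in at most four admissible triples, and $\sum_I(f_I+gs)=\Ot(gN)$. The terms $\MM$ therefore sum to $\Oh(N^{\theta(x)})$.
\end{proof}

\begin{lemma}\label{lem:seeds}
All seeds are generated in time $\Ot(\lambda N^2+gN^2)$.
\end{lemma}
\begin{proof}
A row has $O(K)$ band cells in the path blocks of one path. So there are $\Ot(gN^2)$ dense cells, each taking $\Ot(1)$ time. There are $O(N\Lambda)$ pairs of a path $P$ and a port $m$ in $[l_P,r_P]$. For each pair we find the critical rows by inspecting the pieces of $P$ and their $O(K)$ rows with height within $K$ of $H(m)$. It remains to show that only $O(\lambda)$ rows are critical for a fixed $P$ and $m\le\zeta$.

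Let $i_0$ be the smallest critical row. As $(i_0,m)$ is good, $H(m)\le H(i_0)+K$. Consider the attached subtrees that meet $S[i_0..m)$, and the pieces $p$ of $P$ with $i_0\le c_p\le m$. Their bases lie in $[H(i_0),H(m)]$. Since $i_0$ is critical, they comprise at most $\lambda$ pieces. By Lemma~\ref{lem:weights}, the subtrees have total weight at most $\lambda$. Also, at most $2\lambda$ rows are critical because of the condition $i\ge c_p-1$.

For the other critical rows, follow the quantity
\[V(i)=2D(i,m)+H(i)-H(m)\ge0\]
outward, starting at the largest of these cuts $c_p$. The string $S[c_p..m)$ consists of complete subtrees followed by a prefix of a subtree or by a run of opening characters. So $V(c_p)=O(\lambda)$, by Lemmas~\ref{lem:weights} and~\ref{lem:phi}(d). Passing a subtree $T_Q$ increases $V$ by at most $2w_Q$. Hence the differences $V(c_p)-V(c_{p-1})$ over the pieces under consideration sum to $O(\lambda)$.

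Within a piece, $V(i)\le V(i+2)$, and $V(i)\le V(i+2)-2$ if $i$ is critical. A single step changes $V$ by at most $3$. So piece $p$ has at most $V(c_p)-V(c_{p-1})+O(1)$ critical rows, and the total is $O(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:rounds}
Over all path blocks, the number of pairs of a diagonal and a round in which it is live is $\Ot(\lambda N^2+gN^2)$. The first term can be omitted if all band cells are dense.
\end{lemma}
\begin{proof}
Call a band diagonal of one path block a \emph{stretch}. Its inner end lies in row $c_p$ or in column $c_{q-1}$, so there are $O(NK)$ stretches. On a stretch of diagonal $\delta$, put $\varphi=\min\{D,\kappa_\delta\}$. By Lemma~\ref{lem:wave} and its proof, in each of the $O(1)$ rectangles of the block the diagonal is live only in rounds between $\min\varphi$ and $\max\varphi$.

\emph{The value $\varphi$ cannot drop much.} Let the stretch have $d$ dense cells, and let $z_2$ be outward of $z_0$ on it. We claim that
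\begin{equation}\label{eq:drop}
\varphi(z_0)\le\varphi(z_2)+2d+\lambda .
\end{equation}
Neighboring cells differ by at most $2$ in $\varphi$. So if all cells from $z_0$ to $z_2$ are dense, the claim holds even without $\lambda$. Otherwise let $z_1=(i,j)$ be the first cell among them that is not dense. It suffices to prove $\varphi(z_1)\le\varphi(z_2)+\lambda$.

For a cell $z$ from $z_1$ outward, form $U(z)$ from its substring by deleting the attached subtrees whose base is at most $\max\{H(i),H(j)\}+K$. These subtrees are the same for all such $z$. By \eqref{eq:sparse} their total weight is at most $\lambda$, so Lemma~\ref{lem:remove}(a,c) gives
\[\ed'(U(z))\le D(z)\le\ed'(U(z))+\lambda .\]
Every valley of $U(z)$ touches a remaining subtree, and so lies more than $K$ above the start of $U(z)$.

We show that $\min\{\ed'(U(z)),\kappa_\delta\}$ does not decrease outward, which yields the claim. One step outward turns $U$ into $yUy'$, with $y$ opening and $y'$ closing. Take a matching of $yUy'$ of cost at most $\kappa_\delta\le K/2$, and remove $y$ and $y'$. If they have two other partners $u<v$, pair these. This can increase the cost only if $u$ is closing and $v$ is opening. In that case the height after $u$ is at least the height of the next valley. The factor from $y$ to $u$ then rises by more than $K$ and is matched within itself, so it costs more than $K/2$. This is impossible, and \eqref{eq:drop} follows.

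\emph{Telescoping.} By \eqref{eq:drop}, each stretch satisfies
\[\max\varphi-\min\varphi\le\varphi(\text{outer end})-\varphi(\text{inner end})+4d+2\lambda .\]
The terms $4d+2\lambda$ sum to $\Ot(gN^2+\lambda N^2)$. For the differences, fix $P$ and $\delta$, and ignore the stretches that consist of one cell. The others follow each other outward along $P$. The inner end of each arises from the outer end of the previous one by adding attached subtrees, which does not decrease $\varphi$ by Lemma~\ref{lem:remove}(c). So the differences sum to at most $\varphi$ at the outermost cell minus $\varphi$ at the innermost cell.

Every cell of the diagonal has $D\ge|\delta|/2$. The outermost one lies in row $l_P$ or column $r_P$, so it has $D\le|\delta|/2+O(w_P)$ by Lemma~\ref{lem:phi}(d). The sum for $P$ and $\delta$ is therefore $O(w_P)$. Over all paths and diagonals it is $O(K\sum_Pw_P)=\Ot(N^2)$.
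\end{proof}

\end{document}
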